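\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sum}{\mathsf{Sum}}
\newcommand{\Cast}{\mathsf{Cast}}

\begin{document}
\title{\LARGE\textbf{FedRRT---Recursive Residual Tracking and the $n\log n$ Law\\ for Analog Learning over Noisy Links}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The round complexity of analog decentralized learning on a ring of noisy links without feedback is determined up to absolute constants. An algorithm is analog if its messages are linear combinations, with arbitrary adaptive coefficients, of the vectors that the sender has seen. With $n$ clients and noise-to-signal ratio $\omega$, averaging to mean-squared error $\eta$ takes $\Theta(n+\omega n\log n+\omega n/\eta)$ rounds. Finding an $\epsilon$-stationary point of an $L$-smooth non-convex objective with initial gap $\Delta$ and gradient variance $\sigma^2$ takes
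\[
\Theta\Big(\frac{L\Delta\sigma^2}{n\epsilon^4}+n(1+\omega\log n)\frac{L\Delta}{\epsilon^2}+\omega n\frac{L^2\Delta^2}{\epsilon^4}\Big)
\]
rounds. The logarithm comes from a speed limit: every noisy cut delays analog information by a heavy-tailed time, and these delays add. In particular, linear relaying over $m$ Gaussian channels at a fixed signal-to-noise ratio needs $\Theta(m\log m)$ time. Its information velocity is therefore zero, even with noisy feedback, although it is known to be positive with perfect feedback. The matching algorithm, Federated Recursive Residual Tracking (FedRRT), is linear and runs on every connected graph.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
In decentralized federated learning over analog links, clients send models, gradients, or model updates to their neighbors without a channel code. Chellapandi, Upadhyay, Hashemi, and \.{Z}ak compared these choices \cite{ndl,nmut}. For their update-tracking method FedNMUT they report an $\mathcal O(1/\sqrt T)$ rate whose leading noise term does not depend on the topology.

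In FedNMUT, the sender updates its own model with the same noisy vector that its neighbors receive \cite[Algorithm~2, lines~7--10]{nmut}. This keeps all copies of the model equal, but it amounts to perfect feedback. Noise that arises at a receiver is not seen by the sender. The copies then drift apart, and relays spend their power on forwarding noise. We ask how many rounds the best analog algorithm needs in this situation. We give an upper bound for every graph and a matching lower bound for the ring, the least connected topology tested in \cite{nmut}.

\subsection{Literature Overview}
Without feedback, the two-time-scale method DIMIX attains $\mathcal O(T^{-1/3+\varepsilon})$ on non-convex problems \cite{dimix}. Noise-robust methods for directed graphs are developed in \cite{vra,wang}. Saha et al.\ \cite{saha} trade transmit power against convergence rate for convex problems and ask whether their trade-off is optimal. For averaging over Gaussian links without a power limit, Noorshams and Wainwright \cite{nw} reduce the dependence on the graph to its diameter. Optimal complexities are known for reliable links \cite{scaman,lu}, including links of limited bandwidth \cite{tyurin}.

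The time needed to cross many noisy hops is studied under the name \emph{information velocity}. Nonlinear codes cross $m$ hops in $\mathcal O(m)$ time \cite{rs,ls}. The closest work to ours is by Domanovitz, Khina, Philosof, and Kochman \cite{dkpk}, who obtain positive velocity with linear relays and perfect feedback. On a single link, feedback noise is known to limit linear schemes severely \cite{klw,cl}. We know of no earlier result that determines the delay of linear relaying without feedback.

Several of our tools have classical sources. Adding the contributions of disjoint cuts is the idea of the Nash-Williams inequality \cite{nashwilliams}. Our protocol combines multi-level relaying \cite{ls}, amplification of residuals \cite{sk}, and gradient tracking \cite{next}. One of our hard instances adapts the chain of Carmon et al.\ \cite{carmon}, split across the network as in \cite{scaman,lu}.

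\subsection{Paper's Contributions}
First, we prove a delay inequality for arbitrary interactive analog protocols (Lemma~\ref{lem:delay}). After $s$ repetitions over one link, a fraction $\omega/(\omega+s)$ of the variance of a signal is still missing. Read this fraction as the tail of a random delay. We show that no protocol crosses a sequence of cuts faster than a sum of independent delays of this kind. They have infinite mean, and the sum of $m$ of them is typically about $\omega m\ln m$.

Second, we give a linear protocol that meets this bound up to a constant (Lemma~\ref{lem:sum}). Hop-by-hop repetition needs order $\omega m^2$ rounds. Our protocol sends a rough value quickly, measures the discrepancy on each link, and sums the small discrepancies by a recursive call.

Third, we deduce the complexities stated in the abstract (Theorems~\ref{thm:avg} and~\ref{thm:main}) and the $m\log m$ law for linear relays (Corollary~\ref{cor:iv}). The results are non-asymptotic and hide no logarithms.

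\section{Problem Statement, Algorithm, and Assumptions}
\subsection{Problem Statement}
There are $n\ge3$ clients on a known connected graph of diameter $D$. Each edge carries two directed links. The learning problem is
\[
\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big].
\]

\begin{definition}[\textbf{Analog algorithm}]
The memory of a client is the linear span of the vectors that it has obtained so far, initially $\{0\}$. In round $t$, client $i$ may first obtain one stochastic gradient of $f_i$ at a point of its memory. It then broadcasts a vector $y_i^t$ from its memory, and each neighbor $j$ obtains $y_i^t+\delta_{ij}^t$. The final output $\hat x_i$ lies in the memory. All choices may depend on the client's observations and on shared randomness.
\end{definition}

This is the usual linear-span model \cite{scaman}, with noisy links. It permits gossip, tracking, momentum, repetition, and norm clipping. The sender does not observe $\delta_{ij}^t$.

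Let $T_{\rm opt}(\epsilon)$ be the least number of rounds in which an analog algorithm guarantees $\E\|\nabla f(\hat x_i)\|^2\le\epsilon^2$ for all $i$. The guarantee must hold in every dimension, for all objectives and noise laws that satisfy the assumptions below. In the averaging problem there are no gradients, and client $i$ starts with a vector $a_i$ of norm at most one. We define $T_{\rm avg}(\eta)$ in the same way, with the requirement $\E\|\hat x_i-\frac1n\sum_ja_j\|^2\le\eta$.

\begin{definition}[\textbf{Bottleneck}]
A \emph{layering} is a partition of the clients into sets $V_0,\dots,V_m$, $m\ge1$, such that every edge lies within one set or joins consecutive sets. It is a \emph{bottleneck of length $m$} if $|V_0|,|V_m|\ge n/5$ and at most two edges join any two consecutive sets.
\end{definition}

A ring has a bottleneck of length $m\ge n/5$. Take two opposite arcs of $\lceil n/5\rceil$ clients, let $m$ be their distance, and group the clients by their distance from the first arc, capped at $m$.

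\textbf{\textit{Recursive summation:}}
Consider a forest in which each vertex has a nonnegative integer level and each parent is one level above its children. Write $u\prec v$ if $u$ is a proper descendant of $v$. Vertex $v$ has an input $a_v$ and seeks an estimate $\hat S_v$ of
\[
S_v=a_v+\sum_{u\prec v}a_u.
\]
When a vector is sent $w$ times, the parent averages the $w$ receptions. Given the noise level $\omega>0$ of Assumption~\ref{as:noise}, put
\[
r=\lceil32\omega\rceil,\qquad h_0=\Big\lfloor\frac r{32\omega}\Big\rfloor,\qquad h_j=4^jh_0,\qquad W_j=40\cdot4^jr.
\]
Then $32\omega h_0\le r\le64\omega h_0$, and hence
\begin{equation}\label{eq:W}
1280\,\omega h_j\le W_j\le2560\,\omega h_j.
\end{equation}
Protocol $\Pi_j$ handles forests with levels $0,\dots,h_j-1$. In $\Pi_0$, a vertex adds its input to the values received from its children, calls the result $\hat S_v$, and sends it $r$ times. Algorithm~\ref{alg:sum} gives the recursion. Its steps are pipelined, so low levels begin a step while high levels are still working on earlier ones. The schedule is given in the proof of Lemma~\ref{lem:sum}.

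\begin{algorithm}[h]
\caption{Protocol $\Pi_{j+1}$}\label{alg:sum}
Split the levels into four slabs of $h_j$ levels, processed from the bottom. Let $a'_v$ be $a_v$ plus the values received from children in the preceding slab. Within each slab:
\begin{algorithmic}[1]
\STATE Run $\Pi_j$ on the inputs $a'_v$. Call the outputs $c_v$.
\STATE Each vertex $u$ sends $c_u$, $W_j$ times. Its parent obtains $c_u+n_u$.
\STATE Run $\Pi_j$ on the residuals $q_v=a'_v-c_v+\sum_u(c_u+n_u)$, where $u$ ranges over the children of $v$ in the slab. Call the outputs $\hat Q_v$, and set $\hat S_v=c_v+\hat Q_v$.
\STATE Each vertex $v$ on the top level of the slab sends $\hat S_v$, $W_j$ times.
\end{algorithmic}
\end{algorithm}

Fix a root and a breadth-first spanning tree. For $0<\eta\le1$, take the least $j$ with $h_j\ge2D/\eta$. We use $\Pi_j$ in two ways.
\begin{itemize}
\item $\Sum_\eta$ runs it on the tree, with level equal to $D$ minus depth, and returns the root's estimate of $\sum_va_v$.
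\item $\Cast_\eta(a)$ runs it along every path leaving the root, with level equal to depth. The root has input $a$ and all other inputs are zero. A client's messages depend only on its depth and on what it hears from its predecessor, so one broadcast serves all paths through it.
\end{itemize}

\textbf{\textit{FedRRT:}}
Algorithm~\ref{alg:main} sends gradient updates to the root and model updates back to the clients.

\begin{algorithm}[h]
\caption{FedRRT - Recursive Residual Tracking}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$. Set $\eta=1/(120K)$, $B=\max\{1,\lceil K\sigma^2/(nL\Delta)\rceil\}$, and $x_i^1=g_i^0=\hat g^0=0$.
\FOR{$k=1,\dots,K$}
\STATE Each client averages $B$ stochastic gradients at $x_i^k$ to obtain $g_i^k$.
\STATE The root sets $\hat g^k=\hat g^{k-1}+\Sum_\eta\big((g_i^k-g_i^{k-1})/n\big)$.
\STATE Each client sets $x_i^{k+1}=x_i^k-\frac1L\Cast_\eta(\hat g^k)_i$.
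\ENDFOR
\STATE \textbf{Output:} $\hat x_i=x_i^k$, with $k$ uniform on $\{1,\dots,K\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Assumptions}
\begin{assumption}[\textbf{Smoothness}]\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[\textbf{Bounded variance}]
Given the past, the stochastic gradients of a round are independent and unbiased, with mean-squared error at most $\sigma^2$.
\end{assumption}
\begin{assumption}[\textbf{Initialization}]\label{as:init}
$f(0)-\inf f\le\Delta$ and $\frac1n\sum_i\|\nabla f_i(0)\|^2\le2L\Delta$.
\end{assumption}
No bound on client dissimilarity is needed away from the starting point.
\begin{assumption}[\textbf{Noise model}]\label{as:noise}
Given the past and the current messages, the noise vectors of a round are independent, have mean zero, and satisfy $\E\|\delta_{ij}^t\|^2\le\omega\|y_i^t\|^2$.
\end{assumption}
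Some limit on power is needed, since otherwise amplification removes the noise. If a channel has noise variance $\nu^2$ and each message is scaled to the per-round power limit $P$, then Assumption~\ref{as:noise} holds with $\omega=\nu^2/P$. This presumes that the receiver knows the scale factor. Our lower bounds also hold, with the same proofs, for Gaussian noise of fixed variance $\omega P$ under the constraint $\|y_i^t\|^2\le P$.

\section{Convergence Analysis}
We state four lemmas and then derive the main results. The lemmas are proved in the appendix. All implied constants are absolute.

The first lemma is deterministic. Consider an inner-product space with orthonormal vectors $\theta$ and $z_e^t$, one for each link $e$ and round $t\le T$. Let $\mathcal P$ be a finite-dimensional subspace orthogonal to all of them. Given a layering, set $\M_i^0=\mathcal P+\spn\{\theta\}$ for $i\in V_0$ and $\M_i^0=\mathcal P$ otherwise. Suppose that
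\begin{equation}\label{eq:abstract}
\M_j^t=\M_j^{t-1}+\spn\{y_e^t+b_e^tz_e^t:e=(i,j)\},\qquad
y_{(i,j)}^t\in\M_i^{t-1},\qquad (b_e^t)^2\ge\omega\|y_e^t\|^2.
\end{equation}

\begin{lemma}[\textbf{Delay inequality}]\label{lem:delay}
Suppose that at most $c_k\ge1$ directed links join $V_{k-1}$ and $V_k$, counting both directions. Let $J_1,\dots,J_m$ be independent positive integers with $\Prob(J_k>s)=\omega/(\omega+c_ks)$ for $s=0,1,\dots$. Then, for $v\in V_m$ and $t\le T$,
\[
\dist(\theta,\M_v^t)^2\ge\Prob(J_1+\dots+J_m>t).
\]
\end{lemma}

\begin{lemma}[\textbf{Sum of delays}]\label{lem:tail}
Let the $J_k$ be independent with $\Prob(J_k>s)=\rho/(\rho+s)$, and put $p(T)=\Prob(J_1+\dots+J_m\le T)$. Then $p(T)=0$ for $T<m$, and
\[
p(T)\le\frac T{T+\rho m},\qquad p(T)\le\exp\big(-m\,e^{-2-T/(\rho m)}\big).
\]
Consequently, if $1-p(T)\le q\le1/4$, then $T\ge\max\{m,\ \frac34\rho m/q,\ \frac35\rho m\ln m\}$.
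\end{lemma}

For a random vector $X$, write $|X|^2=\E\|X\|^2$.

\begin{lemma}[\textbf{Fast summation}]\label{lem:sum}
The operations $\Sum_\eta$ and $\Cast_\eta$ take $\mathcal O(D+\omega D\log D+\omega D/\eta)$ rounds. Their errors are fixed linear combinations of the noise vectors of the call. Under Assumption~\ref{as:noise},
\[
\Big|\Sum_\eta(a)-\sum_va_v\Big|^2\le\eta\max_p\sum_{u\text{ at level }p}|S_u|^2,\qquad
|\Cast_\eta(a)_i-a|^2\le\eta|a|^2.
\]
\end{lemma}

The lower bounds use isotropic Gaussian noise $\delta_{ij}^t=\sqrt\omega\|y_i^t\|z_{ij}^t$, with independent $z_{ij}^t\sim\mathcal N(0,I/d)$. Fix $T$, finitely many orthonormal vectors $u_l$, and $0<\alpha\le1/2$. Let $\Omega_\alpha$ be the event that the Gram matrix of all the $u_l$ and $z_{ij}^t$ is within $\alpha$ of the identity in operator norm. By the law of large numbers, $\Prob(\Omega_\alpha)\ge1/2$ when $d$ is large enough. On this event, let $\langle\cdot,\cdot\rangle_*$ be the inner product on their span that makes them orthonormal. It satisfies
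\begin{equation}\label{eq:gram}
|\langle x,y\rangle-\langle x,y\rangle_*|\le\alpha\|x\|_*\|y\|_*,\qquad \|x\|_*^2\le2\|x\|^2.
\end{equation}
Thus the noise condition in \eqref{eq:abstract} holds for this inner product with $\omega/2$ in place of $\omega$. On a bottleneck we may take $c_k=4$, so that $\rho=\omega/8$. We apply Lemma~\ref{lem:delay} to each sample path, which is why adaptive coefficients cause no difficulty.

\begin{lemma}[\textbf{Hard objectives}]\label{lem:hard}
There are constants $c_0,C_0,N_0>0$ with the following property. Suppose that the graph has a bottleneck of length $m$, that $N\ge N_0$ is an integer, and that
\[
T\le c_0\,mN(1+\omega\ln m+\omega N).
\]
Then there are $C_0$-smooth functions $f_i$ with $\|\nabla f_i(0)\|\le C_0$ and $f(0)-\inf f\le C_0N$ on which every analog algorithm fails in the following sense. With exact gradients and the Gaussian noise above, with probability at least $1/2$, every $x$ in the sum of all memories after $T$ rounds has $\|\nabla f(x)\|\ge1/32$.
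\end{lemma}

\begin{theorem}[\textbf{Averaging}]\label{thm:avg}
Let $0<\eta\le1/400$. On every connected graph,
\[
T_{\rm avg}(\eta)=\mathcal O(D+\omega D\log D+\omega D/\eta).
\]
On a graph with a bottleneck of length $m$, the same expression with $m$ in place of $D$ is a lower bound, up to a constant. In particular, on the ring, $T_{\rm avg}(\eta)=\Theta(n+\omega n\log n+\omega n/\eta)$.
\end{theorem}
\begin{proof}
Apply $\Sum_{\eta/3}$ to the inputs $a_i/n$ and $\Cast_{\eta/3}$ to the result. Subtrees rooted at one level are disjoint, so $\sum_u|S_u|^2\le(\sum_u|S_u|)^2\le1$ on each level. The two errors are orthogonal. By Lemma~\ref{lem:sum}, their mean squares add to at most $\frac\eta3+\frac\eta3(1+\frac\eta3)\le\eta$.

For the lower bound, let $a_i=u_1$ on $V_0$ and $a_i=0$ elsewhere. The average is a multiple of $u_1$ of norm at least $1/5$. On $\Omega_{1/2}$, Lemma~\ref{lem:delay} and \eqref{eq:gram} show that each client in $V_m$ has squared error at least $(1-p(T))/50$. Hence $1-p(T)\le100\eta\le1/4$, and Lemma~\ref{lem:tail} gives the bound.
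\end{proof}

\begin{theorem}[\textbf{Smooth non-convex learning}]\label{thm:main}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:noise} hold and that $\kappa=L\Delta/\epsilon^2$ exceeds a sufficiently large constant. On every connected graph, FedRRT with $K=\lceil21\kappa\rceil$ attains $\E\|\nabla f(\hat x_i)\|^2\le\epsilon^2$ at every client in
\[
\mathcal O\Big(\frac{L\Delta\sigma^2}{n\epsilon^4}+D(1+\omega\log D)\kappa+\omega D\kappa^2\Big)
\]
rounds. On a graph with a bottleneck of length $m$, the same expression with $m$ in place of $D$ is a lower bound, up to a constant. The lower bound holds even if only the network average $\frac1n\sum_i\hat x_i$ has to be stationary. In particular, on the ring,
\[
T_{\rm opt}(\epsilon)=\Theta\Big(\frac{L\Delta\sigma^2}{n\epsilon^4}+n(1+\omega\log n)\kappa+\omega n\kappa^2\Big).
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} Rescale so that $L=\Delta=1$. Let $x^k$ be the root's model, so $x^{k+1}=x^k-\hat g^k$. Define
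\[
H=\sum_{k=1}^K|\hat g^k|^2,\qquad G=\sum_{k=1}^K|\nabla f(x^k)|^2,\qquad \mathcal E=\sum_{k=1}^K|\hat g^k-\nabla f(x^k)|^2.
\]
These are finite by induction on $k$. The errors of different calls are orthogonal, and each is orthogonal to the inputs of its call. Lemma~\ref{lem:sum} therefore gives
\begin{equation}\label{eq:drift}
|x_i^k-x^k|^2\le\eta H,\qquad |x_i^{k+1}-x_i^k|^2\le2|\hat g^k|^2.
\end{equation}

Write $g_i^k=\nabla f_i(x_i^k)+\xi_i^k$. The $\xi_i^k$ are orthogonal, with $|\xi_i^k|^2\le\sigma^2/B\le n/K$. Split each partial sum in the $k$th call of $\Sum_\eta$ into a gradient part and a sampling part. On one level, the mean squares of the sampling parts add to at most $2/K$. For $k\ge2$, those of the gradient parts add to at most
\[
\Big(\frac1n\sum_i|x_i^k-x_i^{k-1}|\Big)^2\le2|\hat g^{k-1}|^2.
\]
For $k=1$ they add to at most $2$, by Assumption~\ref{as:init}. The errors $s^k$ of these calls thus satisfy $\sum_k|s^k|^2\le4\eta(H+2)$. The gradient updates telescope, so
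\[
\hat g^k-\nabla f(x^k)=\sum_{l\le k}s^l+\frac1n\sum_i\xi_i^k+\frac1n\sum_i\big(\nabla f_i(x_i^k)-\nabla f_i(x^k)\big).
\]
With \eqref{eq:drift} and $\eta=1/(120K)$, this yields
\begin{equation}\label{eq:E}
\mathcal E\le3K\Big(4\eta(H+2)+\frac1K+\eta H\Big)=3+\frac{5H+8}{40}.
\end{equation}
Smoothness gives
\[
f(x^{k+1})\le f(x^k)-\tfrac12\|\nabla f(x^k)\|^2+\tfrac12\|\hat g^k-\nabla f(x^k)\|^2.
\]
Hence $G\le2+\mathcal E$ and $H\le2G+2\mathcal E\le4+4\mathcal E$. Substitution in \eqref{eq:E} gives $\mathcal E\le8$, so $G\le10$ and $H\le36$. Therefore
\[
\E\|\nabla f(\hat x_i)\|^2\le\frac{2G+2K\eta H}K\le\frac{21}K\le\epsilon^2.
\]
Each of the $K$ iterations takes $B+\mathcal O(D+\omega D\log D+\omega DK)$ rounds, which proves the upper bound.

\emph{Lower bound.} Put $\lambda=64C_0\epsilon/L$ and $N=\lfloor\Delta/(L\lambda^2)\rfloor=\Theta(\kappa)$. Replace the functions of Lemma~\ref{lem:hard} by $(L\lambda^2/C_0)f_i(x/\lambda)$. They satisfy Assumptions~\ref{as:smooth} and~\ref{as:init}, and the rescaling preserves the class of analog algorithms. For $T$ in the range of that lemma, any linear combination of the outputs has gradient norm at least $2\epsilon$ with probability at least $1/2$. This proves the terms that involve $m$.

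For the remaining term we use \cite[Theorem~3]{arjevani}. It gives constants $c,c'>0$ such that the following holds for $\epsilon\le c'\sqrt{L\Delta}$. In the worst case over $L$-smooth $F$ with gap at most $\Delta$ and unbiased oracles of variance at most $\sigma^2$, every randomized algorithm needs $cL\Delta\sigma^2/\epsilon^4$ queries to reach $\E\|\nabla F(x)\|\le\epsilon$. Take $f_i=F$ for all $i$. Assumption~\ref{as:init} holds because $\|\nabla F(0)\|^2\le2L\Delta$. A single machine can simulate $T$ rounds with $nT$ queries, which completes the proof.
\end{proof}

The bound has four parts. The first is the cost of sampling, and $n\kappa$ is the cost of crossing a noiseless ring $\kappa$ times. The part $\omega n\kappa\log n$ is the analog delay of these crossings. The part $\omega n\kappa^2$ pays for keeping the copies of the model together, and it overtakes the delay once $\kappa$ exceeds $\log n$. Solving for $\epsilon$ gives the optimal rate.

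\begin{corollary}\label{cor:rate}
On the ring, the best guarantee on $\E\|\nabla f\|^2$ after $T$ analog rounds is of order
\[
\sigma\sqrt{\frac{L\Delta}{nT}}+L\Delta\sqrt{\frac{\omega n}T}+\frac{L\Delta\,n(1+\omega\log n)}T,
\]
whenever this is at most a sufficiently small constant times $L\Delta$.
\end{corollary}

Thus the $1/\sqrt T$ rate of \cite{nmut} survives the loss of feedback, and it cannot be improved even with exact gradients. Its independence of the topology does not survive. However large $T$ is, linear speedup on the ring ends when $n$ reaches the order of $\sigma/\sqrt{\omega L\Delta}$.

The next result concerns the standard scalar Gaussian channel. It needs neither high dimension nor the transmission of scale factors.

\begin{corollary}[\textbf{Linear relays have zero information velocity}]\label{cor:iv}
Let a scalar $\theta$ of mean zero and variance one be relayed over a line of $m$ channels with independent Gaussian noise of variance $\omega P$. Suppose that every channel input has second moment at most $P$ and is a linear function of the sender's past observations, with deterministic time-varying coefficients. After $T$ rounds, every linear estimate at the last node satisfies
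\[
\E(\hat\theta-\theta)^2\ge1-\exp\big(-m\,e^{-2-T/(\omega m)}\big).
\]
If each hop also has a backward channel of the same quality, this holds with $\omega/2$ in place of $\omega$. In both cases, the least time needed for mean-squared error $\eta\le1/4$ is $\Theta(m+\omega m\log m+\omega m/\eta)$.
\end{corollary}
\begin{proof}
In the space of square-integrable random variables, $\theta$ and the normalized noises are orthonormal, and \eqref{eq:abstract} holds with $(b_e^t)^2=\omega P$. Lemmas~\ref{lem:delay} and~\ref{lem:tail}, with $c_k=1$ or $c_k=2$, give the lower bounds. For the upper bound, run $\Cast_\eta$ and scale each nonzero message $y$ by the deterministic factor $\sqrt P/|y|$. After the receiver undoes the scaling, $|\delta|^2=\omega|y|^2$. This is hypothesis (H) in the proof of Lemma~\ref{lem:sum}, which is all that proof uses.
\end{proof}

In particular, on a one-way line the error tends to one as $m\to\infty$ if $T\le(1-\gamma)\omega m\ln m$ for a fixed $\gamma>0$.

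\section{Summary and Conclusions}
We determined the cost of analog averaging and analog non-convex learning on a noisy ring without feedback, jointly in the network size, the noise level, and the accuracy. One delay inequality gives all the network terms of the lower bounds, and one recursive protocol attains them. The bounds also match on two cliques of comparable size joined by a path of length at most $n/2$. Their dependence on the diameter therefore cannot be improved in general.

The lower bounds do not apply to digital codes. Those in Theorems~\ref{thm:avg} and~\ref{thm:main} use high-dimensional instances, and those in Corollary~\ref{cor:iv} rely on a power limit in every round. We have not determined the leading constant of the $m\log m$ law, nor the exact complexity on well-connected graphs such as the torus.

\appendix[Technical Results]

\subsection{Proof of Lemma~\ref{lem:delay}}
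Let $\mathcal Z_k$ be the span of all $z_e^t$, over all rounds, for which both ends of $e$ lie in $V_k\cup\dots\cup V_m$. Define
\[
\mathcal G_k^t=\mathcal Z_k+\sum_{i\in V_k\cup\dots\cup V_m}\M_i^t,\qquad E_k(t)=\dist(\theta,\mathcal G_k^t)^2,
\]
and put $E_k(t)=1$ for $t<0$. We prove, for $0\le k<m$, that
\begin{equation}\label{eq:step}
E_{k+1}(t)\ge\E\,E_k(t-J_{k+1}).
\end{equation}
Since $E_0(t)=0$ for $t\ge0$, induction then gives $E_m(t)\ge\Prob(J_1+\dots+J_m>t)$. The lemma follows because $\M_v^t\subseteq\mathcal G_m^t$.

\emph{A test vector.} Fix $k$ and $t\ge0$. Write $c=c_{k+1}$ and $\pi_s=\omega/(\omega+cs)$. Let $\theta_s$ be the orthogonal projection of $\theta$ on $\mathcal G_k^s$. Put $\theta_{-1}=0$ and $d_s=\theta_s-\theta_{s-1}$. The vectors $d_0,\dots,d_t,\theta-\theta_t$ are orthogonal, and $\|d_s\|^2=E_k(s-1)-E_k(s)$. Set
\[
g=\theta-\theta_t+\sum_{s=0}^t\pi_{t-s}d_s,\qquad
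Q=\langle g,\theta\rangle=E_k(t)+\sum_{s=0}^t\pi_{t-s}\|d_s\|^2.
\]
Summation by parts gives $Q=\E\,E_k(t-J_{k+1})$. The space $\mathcal Z_k+\mathcal P$ is contained in each $\mathcal G_k^s$ and is orthogonal to $\theta$. It is therefore orthogonal to each $\theta_s$, and so to $g$.

Call the links from $V_k$ to $V_{k+1}$ forward, and those from $V_{k+1}$ to $V_k$ backward. Their noise vectors lie in $\mathcal Z_k$. Define
\[
g'=g-\sum_{l=1}^t\sum_{e\text{ forward}}\frac{\langle g,y_e^l\rangle}{b_e^l}z_e^l+\sum_{l=1}^t\sum_{e\text{ backward}}\frac{\langle g,y_e^l\rangle}{b_e^l}z_e^l.
\]
Terms with $b_e^l=0$ have $y_e^l=0$ and are omitted.

\emph{Orthogonality.} Call $V_0\cup\dots\cup V_k$ the left side and the remaining clients the right side. We claim that, through round $t$,
\[
\langle g',x\rangle=\langle g,x\rangle\ \text{ for $x$ in a left memory},\qquad
\langle g',x\rangle=0\ \text{ for $x$ in a right memory}.
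\]
This holds initially. Assuming it before a round, consider a new reception $y+bz$.
\begin{itemize}
\item On a link within the left side, $g'$ and $g$ have the same inner products with $y$ and with $z$.
\item On a link within the right side, $g'$ is orthogonal to $y$ and to $z$.
\item On a forward link, $\langle g',y+bz\rangle=\langle g,y\rangle-\langle g,y\rangle=0$.
\item On a backward link, $\langle g',y+bz\rangle=0+\langle g,y\rangle=\langle g,y+bz\rangle$.
\end{itemize}
This proves the claim. Since also $g'\perp\mathcal Z_{k+1}$, we have $g'\perp\mathcal G_{k+1}^t$.

\emph{The norm.} A message $y_e^l$ on a forward or backward link belongs to $\mathcal G_k^{l-1}$. The projection of $g$ on this space is $\sum_{s<l}\pi_{t-s}d_s$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\frac{\langle g,y_e^l\rangle^2}{(b_e^l)^2}\le\frac1\omega\sum_{s<l}\pi_{t-s}^2\|d_s\|^2.
\end{equation}
Summing over at most $c$ links and over $l\le t$, we obtain
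\[
\|g'\|^2\le E_k(t)+\sum_{s=0}^t\pi_{t-s}^2\Big(1+\frac{c(t-s)}\omega\Big)\|d_s\|^2=Q.
\]
Hence $Q=\langle g',\theta\rangle\le\|g'\|\dist(\theta,\mathcal G_{k+1}^t)\le\sqrt{Q\,E_{k+1}(t)}$, which proves \eqref{eq:step}. \qed

\begin{remark}
By Bessel's inequality, \eqref{eq:cs} remains valid, summed over the members, if a message is a finite orthogonal family with a separate noise vector for each member. Apply this in $L^2$ to an orthogonal basis of the span of the coordinates of each message. Use the noise $\delta=\pm\sqrt\omega\,y$ with independent fair signs, and give $V_0$ a common input with a random sign. The lower bound of Theorem~\ref{thm:avg} then holds in every dimension for protocols that apply arbitrary deterministic matrices, such as fixed sketches or coordinate schedules.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:tail}}
Each $J_k$ is at least one, so $p(T)=0$ for $T<m$. Also,
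\[
p(T)\le\prod_k\Prob(J_k\le T)=\Big(\frac T{T+\rho}\Big)^m\le\frac T{T+\rho m}.
\]
We may write $J_k=\lceil\rho Y_k\rceil$ with independent $Y_k$ such that $\Prob(Y_k>y)=1/(1+y)$ for $y\ge0$. For $\lambda>0$,
\[
1-\E e^{-\lambda Y_k}=\lambda\int_0^\infty\frac{e^{-\lambda y}}{1+y}\,dy\ge\lambda\int_0^{1/\lambda}\frac{1-\lambda y}{1+y}\,dy\ge\lambda\Big(\ln\frac1\lambda-1\Big).
\]
Markov's inequality gives $p(T)\le\exp\big(\lambda T/\rho-m\lambda(\ln\frac1\lambda-1)\big)$. For $\lambda=e^{-2-T/(\rho m)}$, the right side equals $e^{-m\lambda}$.

Suppose now that $1-p(T)\le q\le1/4$. Then $T\ge m$, and $T\ge\rho m(1-q)/q\ge\frac34\rho m/q\ge3\rho m$. The exponential bound forces $m\lambda\le1$, so $\rho m\ln m\le T+2\rho m\le\frac53T$. \qed

\subsection{Proof of Lemma~\ref{lem:sum}}
We use only the following consequence of Assumption~\ref{as:noise}.
\begin{quote}
(H) In $L^2$, the noise vectors of a call are orthogonal to each other and to its inputs. The noise $\delta$ on a message $y$ satisfies $|\delta|^2\le\omega|y|^2$.
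\end{quote}
All coefficients of $\Pi_j$ are deterministic. The inputs of a recursive call are thus fixed combinations of the original inputs and of noise vectors from outside that call. So (H) passes to recursive calls, even though they overlap in time. Sending $y$ a total of $w$ times leaves an error of mean square at most $(\omega/w)|y|^2$.

\emph{Accuracy.} Put $A_v=\sum_{u\prec v}|S_u|^2$. We prove by induction on $j$ that $\hat S_v-S_v$ is a fixed combination of the noise on messages sent by proper descendants of $v$, and that
\begin{equation}\label{eq:inv}
|\hat S_v-S_v|^2\le\frac{A_v}{16h_j}.
\end{equation}
We use the following count. In a forest with $h$ levels, nonnegative numbers $\phi_u$ satisfy
\begin{equation}\label{eq:count}
\sum_{u\prec v}\sum_{u'\prec u}\phi_{u'}\le h\sum_{u\prec v}\phi_u.
\end{equation}

For $\Pi_0$, let $C_v=\sum_{u\prec v}|\hat S_u|^2$. The error at $v$ is the sum of the errors on the links below it. Its mean square is at most $(\omega/r)C_v\le C_v/(32h_0)$. Orthogonality and \eqref{eq:count} give $C_v\le A_v+C_v/32$, and \eqref{eq:inv} follows.

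For $\Pi_{j+1}$, write $h=h_j$, $\beta=1/(16h)$, and $\mu=\omega/W_j$. By \eqref{eq:W}, $\mu\le1/(1280h)$. Write $u\prec'v$ if $u\prec v$ and both lie in the same slab. Let
\[
S'_v=a'_v+\sum_{u\prec'v}a'_u,\qquad A'_v=\sum_{u\prec'v}|S'_u|^2.
\]
By induction, Step~1 gives $|c_v-S'_v|^2\le\beta A'_v$. In Step~2, \eqref{eq:count} gives
\[
\Big|\sum_{u\prec'v}n_u\Big|^2\le\mu\sum_{u\prec'v}\big(|S'_u|^2+\beta A'_u\big)\le2\mu A'_v.
\]
The residuals telescope. Their partial sums are
\[
Q_v=q_v+\sum_{u\prec'v}q_u=S'_v-c_v+\sum_{u\prec'v}n_u,
\]
so $|Q_v|^2\le(\beta+2\mu)A'_v$. By induction and \eqref{eq:count}, Step~3 gives $|\hat Q_v-Q_v|^2\le(\beta+2\mu)A'_v/16$. The error of Step~1 now cancels:
\[
\hat S_v-S'_v=\sum_{u\prec'v}n_u+(\hat Q_v-Q_v),\qquad
|\hat S_v-S'_v|^2\le\Big(\frac\beta{16}+4\mu\Big)A'_v.
\]
The error $n'_v$ of Step~4 satisfies $|n'_v|^2\le\mu|\hat S_v|^2\le\mu(|S'_v|^2+A'_v)$.

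Unrolling the slabs gives
\[
S'_v-S_v=\sum_{\substack{u\prec v\\ u\text{ at the top of a slab}}}\big(\hat S_u-S'_u+n'_u\big).
\]
The terms of this sum and $\hat S_v-S'_v$ involve disjoint sets of noise vectors, all on messages sent by proper descendants of $v$. Put $C'_v=\sum_{u\prec v}|S'_u|^2$. Adding the preceding bounds shows that both $|S'_v-S_v|^2$ and $|\hat S_v-S_v|^2$ are at most
\[
\Big(\frac\beta{16}+5\mu\Big)C'_v\le\frac{C'_v}{128h}.
\]
Orthogonality and \eqref{eq:count}, now with $4h$ levels, give $C'_v\le A_v+C'_v/32$. Hence $|\hat S_v-S_v|^2\le A_v/(64h)$, which is \eqref{eq:inv} for $j+1$.

In $\Sum_\eta$ and $\Cast_\eta$, at most $D$ levels lie below any vertex, and $h_j\ge2D/\eta$. So \eqref{eq:inv} gives both error bounds of the lemma.

\emph{Schedule.} We construct nondecreasing times $t_j(p)$, with $t_j(0)=0$, that have the following property. In $\Pi_j$, a vertex at level $p$ needs its input only at time $t_j(p)$, transmits only during the next $W_j$ rounds, and knows its output by the end of them. For $\Pi_0$, take $t_0(p)=pr$.

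For $\Pi_{j+1}$, start slab $s\in\{0,1,2,3\}$ at time $\tau_s=s\,(t_j(h_j-1)+W_{j+1})$, and set
\[
t_{j+1}(sh_j+p)=\tau_s+t_j(p),\qquad 0\le p<h_j.
\]
Each vertex divides its window of $W_{j+1}=4W_j$ rounds into quarters, one for each step. It therefore sends at most one vector per round. Steps~1 and~3 follow the schedule of $\Pi_j$, shifted by $\tau_s$ and $\tau_s+2W_j$. A child in the same slab finishes Step~2 no later than its parent, so the residuals are available in time. The preceding slab finishes Step~4 by time $\tau_s$, so the inputs $a'_v$ are available in time as well.

By induction, $t_j(p)-t_j(p-1)\le r+\sum_{i:\,h_i\mid p}W_{i+1}$. With \eqref{eq:W}, this gives
\[
t_j(D)\le Dr+\sum_{i:\,h_i\le D}\frac D{h_i}W_{i+1}=\mathcal O\big(D+\omega D(1+\log D)\big).
\]
The call ends by time $t_j(D)+W_j$. If $j=0$, then $W_j=\mathcal O(1+\omega)$. Otherwise $h_j<8D/\eta$ by the minimality of $j$, and $W_j=\mathcal O(\omega D/\eta)$. \qed

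\subsection{Proof of Lemma~\ref{lem:hard}}
We use two instances, each built from functions $F_0$ and $F_m$. Clients in $V_0$ hold $(n/|V_0|)F_0$, clients in $V_m$ hold $(n/|V_m|)F_m$, and the others hold zero. The weights are at most $5$. We work on the event $\Omega_\alpha$, with $\rho=\omega/8$. In both instances, every vector of the execution lies in the span of the $u_l$ and the $z_{ij}^t$. By its \emph{coefficient} on $u_l$ we mean $\langle x,u_l\rangle_*$.

\emph{First instance: $T\le\rho mN^2/4$.}
Take $\alpha=1/8$ and $N\ge3$. Let $\psi(s)=s^2/2$ for $s\le1$ and $\psi(s)=s-1/2$ for $s>1$. With $w=x-Nu_1$, define
\[
F_0(x)=\psi(\|w\|),\qquad F_m(x)=\tfrac1{16}\langle u_2,w\rangle(1-\|w\|^2)_+^2.
\]
The function $F_0$ is $1$-smooth, and its gradient lies in $\spn\{x,u_1\}$. The gradient of $F_m$ is continuous, vanishes for $\|w\|\ge1$, and equals $u_2/16$ at $w=0$. For $s=\|w\|<1$, its Hessian has norm at most $(12s(1-s^2)+8s^3)/16\le1/2$. The gap of $f=F_0+F_m$ is at most $N+1$, and $\|\nabla f_i(0)\|\le5$.

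As long as all gradients returned in $V_m$ are zero, the memories are contained in those of \eqref{eq:abstract} with $\theta=u_1$ and $\mathcal P=\{0\}$. By Lemmas~\ref{lem:delay} and~\ref{lem:tail} and by \eqref{eq:gram}, the next query $x$ in $V_m$ satisfies
\[
\|x-Nu_1\|^2\ge\frac{N^2}2\cdot\frac{\rho m}{\rho m+T}>1.
\]
It therefore also returns zero. By induction this continues through round $T$, so every $x$ in the sum of the memories has coefficient zero on $u_2$.

For such an $x$, \eqref{eq:gram} gives $|\langle w,u_2\rangle|\le\|w\|/4$. If $\|w\|\ge1$, then $\|\nabla f(x)\|=1$. Otherwise,
\[
\|\nabla f(x)\|\ge\Big\|w+\frac{u_2}{16}\Big\|-\frac{\|w\|}2\ge\sqrt{\frac38}\Big(\|w\|+\frac1{16}\Big)-\frac{\|w\|}2\ge\frac1{32}.
\]

\emph{Second instance.}
Fix bounded nonnegative $C^2$ functions $\Psi,\Phi,\chi$ on $\mathbb R$, with bounded first and second derivatives, such that:
\begin{itemize}
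\item $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[1,\infty)$;
\item $\Phi$ is nondecreasing and $\Phi'\ge1$ on $[-1,1]$;
\item $\chi$ equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.
\end{itemize}
Write $x_l=\langle x,u_l\rangle$ for $1\le l\le N$, and put $x_0=1$. For $R\ge\sqrt N$, define
\[
F_0(x)=-\chi\Big(\frac{\|x\|}R\Big)\sum_{l\text{ odd}}\Psi(x_{l-1})\Phi(x_l),\qquad
F_m(x)=-\chi\Big(\frac{\|x\|}R\Big)\sum_{l\text{ even}}\Psi(x_{l-1})\Phi(x_l).
\]
Add $\|x\|^2/4$ to every local function, so that $f=F_0+F_m+\|x\|^2/4$.

Each of the two sums has value $\mathcal O(N)$, gradient norm $\mathcal O(\sqrt N)$, and a tridiagonal Hessian of norm $\mathcal O(1)$. The cutoff has gradient $\mathcal O(1/R)$ and Hessian $\mathcal O(1/R^2)$. Thus the $f_i$ are $\mathcal O(1)$-smooth and the gap is $\mathcal O(N)$. Only the term $l=1$ contributes to the gradients at zero, so these are $\mathcal O(1)$.

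The gradients of $F_0$ and $F_m$ are $\mathcal O(\sqrt N)$ uniformly in $R$. We can therefore choose $R=C_1\sqrt N$, with $C_1$ constant, so that $\|\nabla f(x)\|\ge1/2$ whenever $\|x\|\ge R$. Suppose instead that $\|x\|<R$ and $x_N<1$, and let $l$ be the first index with $x_l<1$. Then
\[
\langle\nabla f(x),u_l\rangle\le x_l/2-\Phi'(x_l)\le-1/2.
\]
Consequently,
\begin{equation}\label{eq:stat}
\|\nabla f(x)\|<1/2\quad\Longrightarrow\quad\|x\|<R\ \text{ and }\ x_N\ge1.
\end{equation}

Take $\alpha=1/(12R)$, and let $\tau\ge0$ be any integer with $p(\tau)\le\alpha^2$. A query $x$ \emph{activates} index $l$ if it is made by a client holding term $l$, and $\|x\|<2R$ and $x_{l-1}>1/2$. The returned gradient is a combination of $x$ and of the vectors $u_{l-1},u_l$ for the activated indices $l$, where $u_0=0$. Let $s_l$ be the first round in which an index at least $l$ is activated, or $\infty$ if there is none. We claim that
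\begin{equation}\label{eq:progress}
s_{l+1}\ge s_l+\tau+1\qquad(1\le l<N).
\end{equation}

Suppose that $s_{l+1}=s_l+t$ is finite, with $0\le t\le\tau$, and let $x$ be the activating query. It has coefficient zero on $u_{l'}$ for all $l'>l$. By \eqref{eq:gram}, $|x_{l'}|\le2\sqrt2\,\alpha R<1/2$ for those $l'$. So the activated index is $l+1$, and the query is made at the end of the bottleneck opposite to the holders of term $l$.

Before round $s_l$, all memories lie in the span $\mathcal P$ of $u_1,\dots,u_{l-1}$ and the noise vectors of earlier rounds. In rounds $s_l,\dots,s_l+t-1$, the only new direction supplied by gradients is $u_l$, and only the holders of term $l$ obtain it in this way. Lemma~\ref{lem:delay} therefore applies to these $t$ rounds with $\theta=u_l$, after reversing the layering if $l$ is even. It gives $|\langle x,u_l\rangle_*|\le\sqrt{p(\tau)}\,\|x\|_*$. By \eqref{eq:gram},
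\[
x_l\le2\alpha\|x\|_*\le4\sqrt2\,\alpha R<1/2.
\]
This contradicts the activation of $l+1$ and proves \eqref{eq:progress}.

If $T\le(N-1)(\tau+1)$, it follows that index $N$ is never activated. Every $x$ in the sum of the memories then has coefficient zero on $u_N$, so $\|x\|<R$ implies $x_N<1$. By \eqref{eq:stat}, $\|\nabla f(x)\|\ge1/2$.

\emph{Choice of instance.}
The first instance covers $T\le\omega mN^2/32$. Since $p(m-1)=0$, the second always covers $T\le(N-1)m$. If $\ln m\le N$, these two ranges suffice.

If $\ln m>N$, we may also take $\tau=\lfloor\frac12\rho m\ln m\rfloor$. Indeed, for $N\ge N_0$, Lemma~\ref{lem:tail} gives
\[
p(\tau)\le\exp(-e^{-2}\sqrt m)\le\exp(-e^{N/2-2})\le\frac1{144C_1^2N}=\alpha^2.
\]
This covers $T\le(N-1)\omega m\ln m/16$. In either case, the largest available range is at least a constant times $mN(1+\omega\ln m+\omega N)$. \qed

\end{document}
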